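\documentclass[letterpaper,12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\QP}{QP}
\DeclareMathOperator{\SDP}{SDP}

\title{A short proof of the sub-constant improvement for the
positive semidefinite Grothendieck problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frostig and Wang approximate the positive semidefinite Grothendieck
problem in $n$ variables with ratio
$2/\pi+1/(\pi\sqrt{2n})+o(1/\sqrt n)$. They first reduce the rank of a
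semidefinite solution and then analyze its rounding by harmonic analysis
on the sphere. We show that neither step is needed. Ordinary hyperplane
rounding of any optimal solution has ratio at least
$2/\pi+1/(\pi\sqrt n)$ for every $n$, and one matrix multiplication
extends the guarantee to inexact solutions. The proof applies the
Cauchy--Schwarz inequality to the terms of the arcsine series. We also
give brief proofs of the accompanying bounds for low rank instances and
for the integrality gap.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An instance of the positive semidefinite Grothendieck problem is a
positive semidefinite (PSD) matrix $A\in\R^{n\times n}$, and the task is
to solve
\begin{equation}
  \max_{x\in\{-1,1\}^n}\ \QP_A(x):=x^\T Ax .
  \label{eq:qp}
\end{equation}
Graph Laplacians give MAX-CUT, and the general case is used in cut-norm
approximation \citep{AN06} and kernel clustering \citep{KN09}.

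The standard algorithm replaces each sign by a unit vector, which leads to
\begin{equation}
  \SDP(A):=\max\bigl\{\tr(X^\T AX)\ :\ X\in\R^{n\times n}
  \text{ has unit rows}\bigr\}.
  \label{eq:sdp}
\end{equation}
This is a semidefinite program (SDP) in the variable $XX^\T$. A solution is
rounded to $\sgn(Xg)$ for a standard Gaussian vector $g$ \citep{GW95}.
\citet{Nes98} proved that the expected ratio is at least $2/\pi$; the
underlying inequality appears in \citet{Rie74}.

No larger constant is possible. The relaxation has asymptotic integrality
gap $2/\pi$ \citep{AN06}, and beating $2/\pi$ by a constant is hard under
the unique games conjecture \citep{KN09} and indeed NP-hard \citep{BRS17}.
What can be improved is the excess over $2/\pi$ as a function of $n$.

\citet{BOV10} showed that rounding a solution of rank $k$ gives an excess
of about $1/(\pi k)$. Their proof uses Jacobi polynomials and the theorem of
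\citet{Sch42} on positive definite functions on spheres. \citet{FW14}
combined this with an algorithm that lowers the rank to about $\sqrt{2n}$,
following \citet{Bar95} and \citet{Pat98}, and obtained the ratio
\begin{equation}
  \frac2\pi+\frac1{\pi\sqrt{2n}}+o\Bigl(\frac1{\sqrt n}\Bigr).
  \label{eq:fw}
\end{equation}
\citet{Hil21} later derived the corresponding bound on the relaxation from
the same two ingredients.

Our observation is that high rank does not have to be removed, because it
produces an excess of its own. Nesterov expands the expected objective as a
series of nonnegative terms and keeps only the first. For a solution spread
evenly over $k$ dimensions, the cubic term contributes at least a constant
times $1/k$, and the later terms at least a constant times $k/n$. The
product of the two does not depend on $k$, so their sum is
$\Omega(1/\sqrt n)$. The proof below makes this precise without mentioning
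rank. It needs only the arcsine formula, the polar decomposition and
Cauchy--Schwarz, and it involves no asymptotic estimate.

Several of the individual steps are familiar. Writing powers of inner
products as inner products of tensors is standard in proofs of
Grothendieck's inequality, and higher terms of the arcsine series are used
for low-dimensional MAX-CUT by \citet{CGL26}. Our tensor estimates are
related to the lower bounds for Schur products of \citet{And79} and
\citet{Vyb20}, and keeping only the diagonal of a nonnegative double sum
recalls \citet{Wel74}. Passing from $X$ to the normalized rows of $AX$ is a
step of the generalized power method \citep{JNRS10}. None of the results of
these papers is assumed.

\subsection{Formal setup and main result}
\label{sec:setup}

\paragraph{Notation}
The $i$th row of $X$ is $X_i$, and $\sgn(0)=1$. For vectors, matrices and
tensors alike, $\ip{\cdot}{\cdot}$ is the sum of the entrywise products and
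$\norm{\cdot}$ is the associated norm. Thus
$\ip{a\otimes v}{M}=\ip{a}{Mv}$ for a matrix $M$, and
$\ip{a\otimes v}{a'\otimes v'}=\ip a{a'}\ip v{v'}$.

\begin{thm}
\label{thm:main}
Let $A\succeq0$, let $X\in\R^{n\times n}$ have unit rows, and let
$\hat x=\sgn(AXg)$ with $g\sim N(0,I_n)$. Then
\[
  \E\,\QP_A(\hat x)\ \ge\
  \Bigl(\frac2\pi+\frac1{\pi\sqrt n}\Bigr)\tr(X^\T AX).
\]
\end{thm}

The algorithm is therefore to solve \eqref{eq:sdp} to relative accuracy
$1/(20n)$, which takes polynomial time, and to output $\sgn(AXg)$. Its
expected ratio against $\SDP(A)$, and hence against the optimum of
\eqref{eq:qp}, is at least
\[
  \frac2\pi+\frac1{\pi\sqrt n}-\frac1{20n}
  \ >\ \frac2\pi+\frac1{\pi\sqrt{2n}}
  \qquad\text{for every } n\ge1 .
\]
This gives \eqref{eq:fw}, with an excess that is asymptotically larger by a
factor of $\sqrt2$.

When $X$ is exactly optimal, the algorithm is ordinary hyperplane rounding.
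Indeed, as a function of the unit vector $X_i$ the objective is a constant
plus $2\ip{X_i}{\sum_{j\ne i}A_{ij}X_j}$, so $\sum_{j\ne i}A_{ij}X_j$ is a
nonnegative multiple of $X_i$. Hence $(AX)_i$ is a positive multiple of
$X_i$ if $A_{ii}>0$. If $A_{ii}=0$, then $x_i$ does not occur in $\QP_A$.

Section~\ref{sec:coords} chooses coordinates and
Section~\ref{sec:rounding} proves Theorem~\ref{thm:main}.
Sections~\ref{sec:lowrank} and~\ref{sec:gap} treat the two secondary
results of \citet{FW14}; the main proof does not use them.

\section{SDP solution coordinates}
\label{sec:coords}

Theorem~\ref{thm:main} is trivial if $\tr(X^\T AX)=0$, so scale $A$ to make
$\tr(X^\T AX)=1$. Multiplying $X$ on the right by an orthogonal matrix
preserves its row norms, its objective value and the distribution of
$\hat x$. By the polar decomposition we may therefore assume that
\[
  M:=A^{1/2}X\quad\text{is symmetric and PSD.}
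\]
Note that $\norm M^2=\tr(X^\T AX)=1$.

Let $a_1,\dots,a_n$ be the columns of $A^{1/2}$, so that
$\QP_A(x)=\norm{\sum_i x_ia_i}^2$. The $i$th row of $AX=A^{1/2}M$ is
$(Ma_i)^\T$. Put
\[
  d_i=\norm{Ma_i},\qquad v_i=Ma_i/d_i ,
\]
so that $\hat x_i=\sgn\ip{v_i}{g}$. Since the rows of $X$ are unit vectors,
\begin{equation}
  \sum_i d_i\ \ge\ \sum_i\ip{(AX)_i}{X_i}=1,
  \qquad\text{and also}\qquad
  \ip{a_i}{Mv_i}=d_i .
  \label{eq:d}
\end{equation}
If $d_i=0$, then $\hat x_i$ is constant, whereas all the other signs have
mean zero. Deleting such indices can only lower
$\E\norm{\sum_i\hat x_ia_i}^2$. From now on, sums run over the at most $n$
indices with $d_i>0$.

\section{Rounding from any rank}
\label{sec:rounding}

For unit vectors $v,v'$, Grothendieck's identity
\citep[see][]{GW95,Nes98} and the Taylor series of the arcsine give
\[
  \frac\pi2\,\E\bigl[\sgn\ip vg\,\sgn\ip{v'}g\bigr]
  =\arcsin\ip v{v'}=\sum_{m\text{ odd}}c_m\ip v{v'}^m .
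\]
The coefficients are positive, with $c_1=1$, $c_3=1/6$ and
$\sum_{m\ge5}c_m=\pi/2-7/6>3/8$. Multiplying the identity for $v_i,v_j$ by
$\ip{a_i}{a_j}$ and summing, we get
\begin{equation}
  \frac\pi2\,\E\,\QP_A(\hat x)\ \ge\ \sum_{m\text{ odd}}c_m\norm{T_m}^2,
  \qquad\text{where}\quad T_m=\sum_i a_i\otimes v_i^{\otimes m}.
  \label{eq:series}
\end{equation}
We bound each $\norm{T_m}$ from below by pairing $T_m$ with one test tensor.

\begin{lem}
\label{lem:terms}
Let $\alpha=\sum_i\ip{a_i}{v_i}$ and $\beta=\sum_i d_i\ip{v_i}{Mv_i}$. Then
\[
  \norm{T_1}\ge1,\qquad
  \norm{T_3}\ge\beta\ge0,\qquad
  \norm{T_m}^2\ge\frac{\alpha^2}n\ \text{ for odd } m,\qquad
  \alpha\beta\ge1 .
\]
\end{lem}

\begin{proof}
Both $M$ and $M\otimes M$ have norm one. By \eqref{eq:d} and $M\succeq0$,
\[
  \norm{T_1}\ge\ip{T_1}{M}=\sum_i d_i\ge1,
  \qquad
  \norm{T_3}\ge\ip{T_3}{M\otimes M}=\beta\ge0 .
\]
Next, pair $T_m$ with the tensor obtained by exchanging its first two
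factors, which has the same norm:
\[
  \norm{T_m}^2
  \ \ge\ \sum_{i,j}\ip{a_i}{v_j}\ip{v_i}{a_j}\ip{v_i}{v_j}^{m-1}
  \ \ge\ \sum_i\ip{a_i}{v_i}^2
  \ \ge\ \frac{\alpha^2}{n}.
\]
The middle step discards the terms with $i\ne j$. They are nonnegative
because $m-1$ is even and, $M$ being symmetric,
$\ip{a_i}{v_j}\ip{v_i}{a_j}=\ip{a_i}{Ma_j}^2/(d_id_j)$. Finally,
\eqref{eq:d} and Cauchy--Schwarz for the PSD form $M$ give
\[
  1\ \le\ \Bigl(\sum_i\ip{a_i}{Mv_i}\Bigr)^2
  \ \le\ \Bigl(\sum_i\frac{\ip{a_i}{Ma_i}}{d_i}\Bigr)
         \Bigl(\sum_i d_i\ip{v_i}{Mv_i}\Bigr)
  =\alpha\beta . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:series}, Lemma~\ref{lem:terms} and the inequality between the
arithmetic and geometric means,
\[
  \frac\pi2\,\E\,\QP_A(\hat x)
  \ \ge\ 1+\frac{\beta^2}6+\frac{3\alpha^2}{8n}
  \ \ge\ 1+\frac{\alpha\beta}{2\sqrt n}
  \ \ge\ 1+\frac1{2\sqrt n}. \qedhere
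\]
\end{proof}

To connect this with the picture in the introduction, take $X$ optimal.
Then $T_1=M$, so $\alpha=\tr M$ and $\beta=\tr M^3$. If $M$ has $k$ nonzero
eigenvalues, all equal, then $\beta^2=1/k$ and $\alpha^2/n=k/n$.

\subsection{Low rank problem instances}
\label{sec:lowrank}

\citet{FW14} use a second rank reduction to obtain the ratio
$2/\pi+\Theta(1/\rank A)$. The rounding $\sgn(AXg)$ achieves this without
modification. The argument is the classical spherical average used to
compute the $1$-summing norm of Euclidean space \citep{Gor69}. For $u$
uniform on the unit sphere of $\R^k$, let
\begin{equation}
  \kappa_k=\E|u_1|=\frac{\Gamma(k/2)}{\sqrt\pi\,\Gamma((k+1)/2)},
  \qquad\text{so that}\qquad
  k\kappa_k^2=\frac2\pi+\frac1{\pi k}+O(k^{-2}).
  \label{eq:kappa}
\end{equation}

\begin{prop}
In the setting of Theorem~\ref{thm:main}, if $\rank A=k\ge1$, then
$\E\,\QP_A(\hat x)\ge k\kappa_k^2\,\tr(X^\T AX)$.
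\end{prop}

\begin{proof}
Use the coordinates of Section~\ref{sec:coords}. The range $V$ of $A$
contains the range of $M$, and so contains every $v_i$. Let $u$ be the
normalized projection of $g$ onto $V$. It is uniform on the unit sphere of
$V$, and $\hat x_i=\sgn\ip{v_i}u$. With $y=\sum_i\hat x_ia_i$, we have
\[
  \kappa_k\ \le\ \E\sum_i d_i|\ip{v_i}u|=\E\ip y{Mu}
  \ \le\ \sqrt{\E\norm y^2\;\E\norm{Mu}^2}
  =\sqrt{\E\norm y^2/k}. \qedhere
\]
\end{proof}

\section{Integrality gap}
\label{sec:gap}

\citet{FW14} show that the random instance of \citet{AN06} has gap
$2/\pi+\tilde O(n^{-1/3})$. We keep their instance and their choice of
dimension. Replacing the net argument by the standard symmetrization and
contraction steps \citep{LT91} removes the logarithmic factor.

\begin{prop}
For every $n$ there is a nonzero PSD matrix $A\in\R^{n\times n}$ with
$\max_x\QP_A(x)\le\bigl(2/\pi+O(n^{-1/3})\bigr)\SDP(A)$.
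\end{prop}

\begin{proof}
Let $p=\lceil n^{1/3}\rceil$. Draw $w_1,\dots,w_n$ independently and
uniformly from the unit sphere of $\R^p$, and set
$A_{ij}=\ip{w_i}{w_j}/n^2$. The $p\times p$ matrix
$\frac1n\sum_iw_iw_i^\T$ has trace one. Taking the $w_i$, padded with zeros,
as the rows of $X$ therefore gives
$\SDP(A)\ge\norm{\frac1n\sum_iw_iw_i^\T}^2\ge1/p$. On the discrete side,
\[
  Z:=\max_x\sqrt{\QP_A(x)}=\max_{\norm c=1}\frac1n\sum_i|\ip{w_i}c| .
\]
Let $\epsilon_1,\dots,\epsilon_n$ be independent uniform signs. Then
\[
  \E Z-\kappa_p
  \ \le\ \frac2n\,\E\max_{\norm c=1}\sum_i\epsilon_i|\ip{w_i}c|
  \ \le\ \frac2n\,\E\max_{\norm c=1}\sum_i\epsilon_i\ip{w_i}c
  \ =\ \frac2n\,\E\Bigl\lVert\sum_i\epsilon_iw_i\Bigr\rVert
  \ \le\ \frac2{\sqrt n}.
\]
For the first inequality, write $\kappa_p=\E|\ip{w_i'}c|$ for an independent
copy $(w_i')$, apply Jensen's inequality, and use that
$|\ip{w_i}c|-|\ip{w_i'}c|$ changes sign when $w_i$ and $w_i'$ are exchanged.
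For the second, remove the absolute values one index at a time, using that
for continuous functions $f,t$ on the sphere
\begin{align*}
  \max(f+|t|)+\max(f-|t|)
  &\le\max_{c,c'}\bigl(f(c)+f(c')+|t(c)-t(c')|\bigr)\\
  &=\max(f+t)+\max(f-t).
\end{align*}
Some outcome thus has $Z\le\kappa_p+2/\sqrt n$. By \eqref{eq:kappa}, its gap
is at most
\[
  pZ^2\le\bigl(\sqrt p\,\kappa_p+2\sqrt{p/n}\bigr)^2
  =\frac2\pi+O(n^{-1/3}). \qedhere
\]
\end{proof}

\section{Concluding remarks}
\label{sec:conc}

The $1/\sqrt n$ improvement of \citet{FW14} is already achieved by the
algorithm of Goemans, Williamson and Nesterov. It comes from a trade-off
between the cubic term and the tail of the arcsine series, and that
trade-off holds at every rank.

The earlier rounding analyses bound the matrix $(\arcsin\ip{X_i}{X_j})_{ij}$
from below for all feasible $X$ of a given rank, without reference to $A$.
Ours uses the relation between $A$ and the vectors being rounded, and some
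such relation is necessary. For even $n$, let $A$ be the all-ones matrix and
let $X$ have rows $\delta e_0\pm\sqrt{1-\delta^2}\,e_j$ for $1\le j\le n/2$,
where the $e_j$ are orthonormal and $\delta=n^{-1/5}$. Then
\[
  \frac{\E\,\QP_A(\sgn(Xg))}{\tr(X^\T AX)}
  =\frac2\pi\cdot\frac{2\arcsin\delta+(n-2)\arcsin(\delta^2)}{n\delta^2}
  =\frac2\pi+O(n^{-4/5}).
\]
So for general feasible $X$, the multiplication by $A$ in
Theorem~\ref{thm:main} cannot be dropped.

The worst-case excess of the integrality gap over $2/\pi$ lies between
orders $n^{-1/2}$ and $n^{-1/3}$. We do not determine the correct exponent.

\end{document}
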